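# When Is It Safe to Stop Doubling? Chebyshev-Proxy Optimization with Stationary Gaussian Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the distributed algorithm E-CPCA of He, He, Chen and Guan, each agent doubles the degree of a Chebyshev interpolant of its univariate objective until the residual on the next grid is at most $\varepsilon$. This test can be fooled. We determine how reliable it is, in exact arithmetic, when the objectives are stationary Gaussian processes with unknown spectra and root-mean-square slope at most $L$. With the published initial degree $2$, the largest expected optimization error over all such laws is $\Theta(L^{4/7}\varepsilon^{3/7})$ as $L/\varepsilon\to\infty$. With any power of two $m_0\ge2$ as the initial degree, it lies between $\varepsilon(L/\varepsilon)^{1/m_0}$ and $\varepsilon(L/\varepsilon)^{2/m_0}$, up to logarithmic factors and an additive $O(\varepsilon)$. Hence an initial degree of order $\log(L/\varepsilon)/\log\log(L/\varepsilon)$ is necessary and sufficient for expected error $\varepsilon\,\mathrm{polylog}(L/\varepsilon)$. The reason is arithmetic: on dyadic Chebyshev grids, an unresolved complex sinusoid cannot have a very small residual unless its frequency is exponential in the degree.

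## I. Introduction

E-CPCA [1], like its predecessor CPCA [2], minimizes an average of nonconvex univariate functions held by the agents of a network. The agents replace their functions by polynomial proxies, average the coefficients by consensus, and minimize the resulting polynomial. The errors of the last two steps are certified. The proxies, however, are accepted by a degree-doubling test [3] that inspects finitely many points.

It is well known that such tests can be fooled; Aurentz and Trefethen [4] illustrate this with an aliased Chebyshev polynomial. For instance, $T_8$ equals $1$ at the first five points that E-CPCA inspects. If all agents hold $T_8$, the algorithm reports a minimum near $1$ instead of $-1$. Thus the accuracy statement [1, Thm. 4] needs the uniform accuracy of the proxies as an extra hypothesis. This example is aligned with the grid, which suggests a question: *how accurate is the algorithm on random objectives whose law does not depend on where the grid is placed?*

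Existing remedies change the algorithm or require knowledge of the input. Random test points defeat a fixed adversary, but Chebfun avoids them for the sake of reproducibility [4]. Clancy et al. [5] design different, guaranteed stopping rules for cones of functions in which a strong seminorm is bounded by a known multiple of a weak one. Average-case analyses, including those of stopping rules, typically fix a measure or a smoothness class of covariances [6], [7]. Classical alias-free sampling of stationary processes uses random sampling times [8]. We know of no earlier guarantee for the deterministic doubling test that is uniform over unknown spectra.

The values of a sinusoid on a Chebyshev grid also govern recurrences of harmonic chains and quantum walks. There, simultaneous Diophantine approximation is used to find recurrences or decide their existence [9], [10]. Our lower bounds use the same mechanism. Our upper bounds need a quantitative converse that excludes closeness to *every* polynomial of the given degree.

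Write $\kappa=L/\varepsilon$. This paper makes three contributions.

1) We prove that, for a power of two $m\ge2$ and $|\omega|\ge3m/2$, the root-mean-square residual of $e^{i\omega x}$ in the degree-$m$ test is at least $c(\log|\omega|)^{-C}|\omega|^{-2m/(m^2-1)}$ (Theorem 6).

2) For stationary Gaussian objectives of root-mean-square slope at most $L$, we bound the worst expected error from both sides for every dyadic initial degree (Theorem 10). For initial degree $2$, its order is exactly $\varepsilon\kappa^{4/7}$ as $\kappa\to\infty$ (Theorem 11).

3) In the same model, we show that the initial degree needed for expected error $\varepsilon\,\mathrm{polylog}\,\kappa$ is of order $\log\kappa/\log\log\kappa$ (Corollary 12). For arbitrary $L$-Lipschitz objectives, it is at least $\kappa/\mathrm{polylog}\,\kappa$.

The proof of Theorem 6 borrows three classical devices: the norm argument of Liouville and Perron, the small integer combinations of Thue and Pisot (see [11] for both), and the pigeonhole polynomials of Bloch and Pólya [12].

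*Notations.* The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural, $\|\cdot\|$ is the supremum norm on $[-1,1]$, and $e_\omega(x)=e^{i\omega x}$. The degrees $m$ and $m_0$ are always powers of two, at least $2$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N$ agents, who seek

$$f^*=\min_{x\in X}\frac1N\sum_{i=1}^N f_i(x).$$

Here $X$ is the intersection of their deterministic constraint intervals, rescaled to $[-1,1]$.

Let $\mathcal G(L)$ be the class of real stationary Gaussian processes $f$ on $\mathbb R$ with continuous paths and

$$\mathbb E\,(f(x)-f(y))^2\le L^2(x-y)^2\qquad\text{for all }x,y.$$

**Assumption 1.** *Each $f_i$ belongs to $\mathcal G(L)$.*

The covariances may differ between agents and are unknown to them. The dependence between agents is arbitrary. Constant means do not affect the errors below, so we take the processes to be centered.

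### B. Preliminaries

• *Interpolation* [13], [14]: Let $I_m$ be degree-$m$ interpolation on $S_m=\{\cos(j\pi/m):0\le j\le m\}$, and let $R_m=\mathrm{Id}-I_m$. The operator norm $\Lambda_m$ of $I_m$ is at most $1+\frac2\pi\log(m+1)$. Jackson's theorem gives

$$\|R_me_\omega\|\le C\Lambda_m|\omega|/m. \tag{1}$$

Markov's inequality states that $\|p'\|\le m^2\|p\|$ for algebraic polynomials of degree at most $m$. Bernstein's inequalities state that a trigonometric polynomial $P$ of degree at most $m$, bounded by $1$ on $\mathbb R$, satisfies $|P'|\le m$ on $\mathbb R$ and $|P(z)|\le e^{m|\operatorname{Im}z|}$ on $\mathbb C$. These inequalities hold for all degrees.

• *Gaussian processes:* Every $f\in\mathcal G(L)$ has a symmetric spectral measure $\mu$ with $\int\omega^2d\mu\le L^2$. For every real linear combination $\lambda$ of point evaluations,

$$\mathbb E\,\lambda(f)^2=\int|\lambda(e_\omega)|^2\,d\mu(\omega). \tag{2}$$

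Let $g$ be a continuous centered Gaussian process on $X$ with $\mathbb Eg(x)^2\le v^2$ and $\mathbb E(g(x)-g(y))^2\le L_1^2(x-y)^2$. Dudley's entropy bound [15] gives $\mathbb E\|g\|\le Cv\sqrt{\log(2+L_1/v)}$.

Markov's inequality, applied to $I_m(e_\omega-1)$, gives $\|(R_me_\omega)'\|\le Cm^3|\omega|$. Hence, whenever $v^2\ge\sup_{x\in X}\mathbb E(R_mf(x))^2$,

$$\mathbb E\|R_mf\|\le Cv\sqrt{\log(2+m^3L/v)}. \tag{3}$$

## III. Algorithmic Framework

We consider E-CPCA in exact arithmetic, with initial degree $m_0$ and tolerance $\varepsilon$ in each of its three stages. In [1], $m_0=2$ and the total tolerance is $3\varepsilon$.

In the first stage, agent $i$ finds the first $M_i\in\{m_0,2m_0,4m_0,\dots\}$ such that

$$\max_{x\in S_{2M_i}}|R_{M_i}f_i(x)|\le\varepsilon. \tag{4}$$

This is criterion (9) of [1], since the residual vanishes on $S_{M_i}$. The agent's proxy is $I_{M_i}f_i$.

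The second stage uses push-sum to approximate $\bar p=\frac1N\sum_iI_{M_i}f_i$ uniformly to within $\varepsilon$. The third minimizes the result to within $\varepsilon$ by semidefinite programming. Under the network assumptions of [1], an agent's output $f_e^*$ therefore satisfies

$$\big|f_e^*-\min_X\bar p\big|\le2\varepsilon. \tag{5}$$

We use nothing else about these two stages. In particular,

$$|f_e^*-f^*|\le2\varepsilon+\frac1N\sum_i\|R_{M_i}f_i\|. \tag{6}$$

Our object of study is

$$\mathrm{Err}(m_0)=\sup\,\mathbb E|f_e^*-f^*|,$$

where the supremum is over all joint laws satisfying Assumption 1. We assume $\kappa=L/\varepsilon\ge3$ throughout. No constant will depend on $N$ or on the network.

## IV. Aliasing Analysis of the Stopping Test

By (2), it suffices to understand how the test responds to a single frequency. Put

$$n=4m,\qquad h=2\pi/n,\qquad\theta_j=jh,\qquad\zeta=e^{ih}.$$

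Let $\langle\cdot\rangle$ denote the average over $j\in\mathbb Z/n\mathbb Z$, and define

$$d_j=|R_me_\omega(\cos\theta_j)|,\qquad\rho=\rho_m(\omega)=\langle d_j^2\rangle^{1/2}.$$

Since $\rho_m$ is even and $R_me_0=0$, we take $\omega>0$ in the proofs.

### A. Low Frequencies

The first lemma shows that, at low frequencies, the residual controls the error of the next interpolant.

**Lemma 1.** *If $|\omega|\le3m/2$, then $\|R_{2m}e_\omega\|\le2\rho_m(\omega)$.*

*Proof.* We have $e_\omega=J_0+2\sum_{k\ge1}i^kJ_kT_k$, where $J_k=J_k(\omega)$ are Bessel functions. Their power series give $0<J_{k+1}\le J_k/2$ for large $k$. The recurrence $J_{k-1}=(2k/\omega)J_k-J_{k+1}$ extends this to all $k\ge2m$, where $2k/\omega\ge8/3$. Each $I_{2m}T_k$ is a Chebyshev polynomial, so

$$\|R_{2m}e_\omega\|\le4\sum_{k>2m}J_k\le4J_{2m}.$$

The average $\langle(-1)^j\cos k\theta_j\rangle$ equals $1$ if $k\equiv2m\pmod n$ and $0$ otherwise. For such $k$ we have $i^k=1$. Therefore

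$$\rho\ge|\langle(-1)^jR_me_\omega(\cos\theta_j)\rangle|\ge2J_{2m}.\qquad\square$$

### B. An Algebraic Bound

Set $P(z)=(I_me_\omega)(\cos z)$ and $G(z)=P(z)\overline{P(\bar z)}-1$. Then $G$ is a cosine polynomial of degree at most $2m$, so it is determined by its values on the doubled grid. This is where doubling matters: a small residual forces $|P|$ to be close to $1$ off the grid as well.

Precisely, $|G(\theta_j)|\le2\Lambda_md_j$. Discrete orthogonality of the cosines gives

$$\sum_{|k|\le2m}|\widehat G(k)|^2\le\langle G(\theta_j)^2\rangle\le(2\Lambda_m\rho)^2. \tag{7}$$

Whenever $P(\theta_j)\ne0$, let $\eta_j$ be the principal argument of $e^{i\omega\cos\theta_j}/P(\theta_j)$. Then

$$|\eta_j|\le\pi d_j, \tag{8}$$

because $|\eta_j|\le\arcsin d_j$ if $d_j<1$, and $|\eta_j|\le\pi$ always. Finally, put

$$\beta_m=\frac{2m}{m^2-1}.$$

**Lemma 2.** *If $|\omega|\ge3m/2$, then $\rho_m(\omega)\ge c\,m^{-7}|\omega|^{-\beta_m}$.*

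*Proof.* By (7) and Cauchy–Schwarz, there is an absolute $C_0$ such that every $\tau>C_0m\rho$ satisfies

$$|G(z)|\le\tfrac\tau2e^{2m|\operatorname{Im}z|},\qquad\max_j\pi d_j\le\tau.$$

It suffices to prove $\tau\ge\omega^{-\beta_m}/(8m^6)$ for every such $\tau$ below a small absolute constant.

Put $r=\tau^{1/(2m)}$. Then $P$ has no zeros in $|\operatorname{Im}z|\le\log(1/r)$. So each root of $I_me_\omega$ has the form $(w+w^{-1})/2$ with $0<|w|<r$. Moreover,

$$\cos\theta-\frac{w+w^{-1}}2=-\frac{(1-we^{i\theta})(1-we^{-i\theta})}{2w}.$$

Expanding logarithms shows that $P$ has a continuous argument

$$\varphi(\theta)=\sum_{k\ge0}\varphi_k\cos k\theta,\qquad|\varphi_k|\le\frac{2mr^k}k\quad(k\ge1). \tag{9}$$

On $\mathbb R$ we have $\big||P|^2-1\big|\le\tau/2$. Bernstein's inequality gives $|\varphi'|\le|P'|/|P|\le1.01m$. Integrating by parts,

$$|\varphi_1|\le\tfrac4\pi\cdot1.01m\le1.3m.$$

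Write $\omega\cos\theta_j=\varphi(\theta_j)+\eta_j+2\pi a_j$. The integers $a_j$ are even in $j$ and $n$-periodic. Let $\alpha_k=\sum_{j\bmod n}a_j\zeta^{jk}$. For odd $k$ with $1\le k<2m$, the discrete Fourier transform gives

$$\frac\pi m\alpha_k=\omega\mathbf 1_{k=1}-\sum_{\substack{l>0\\ l\equiv\pm k\ (n)}}\varphi_l-2\langle\eta_j\zeta^{jk}\rangle.$$

The terms with $l\ne k$ have $l>2m$. By (9), their moduli sum to at most $2\tau/(1-\tau^2)\le3\tau$. Hence

$$\Big|\frac\pi m\alpha_k-\omega\mathbf 1_{k=1}+\varphi_k\Big|\le5\tau.$$

Since $\omega\ge1.5m$ and $\tau\le r^k$, it follows that

$$0<\alpha_1\le m\omega,\qquad|\alpha_k|\le2m^2r^k\quad(k=3,5,\dots,2m-1).$$

Because $n$ is a power of two, $\alpha_1,\alpha_3,\dots,\alpha_{2m-1}$ are the images of $\alpha_1$ under the $m$ embeddings of $\mathbb Q(\zeta+\zeta^{-1})$. As $\alpha_1$ is a nonzero algebraic integer, their product is a nonzero integer. Using $3+5+\dots+(2m-1)=m^2-1$, we obtain

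$$1\le\omega(2m^2)^m\tau^{1/\beta_m}.$$

The claim follows from $m\beta_m<3$. □

### C. Removing the Dependence on the Degree

The factor $m^{-7}$ is too costly, because rough objectives lead to degrees that are polynomial in $\kappa$. We now remove it when $m$ is large compared with $\log\omega$. Write $[\![y]\!]=\operatorname{dist}(y,2\pi\mathbb Z)$.

The next lemma says that a sampled cosine of moderate amplitude is often far from $2\pi\mathbb Z$.

**Lemma 3.** *There is an absolute $c_0>0$ such that, for all sufficiently large $m$ and all $z\in\mathbb C$ with*

$$2.2\le|z|\le2.2/|\zeta-1|, \tag{10}$$

*at least $c_0n$ residues $j$ satisfy $[\![\operatorname{Re}(z\zeta^j)]\!]\ge1.9$.*

*Proof.* If $|z|\le30$, then $\operatorname{Re}(ze^{i\theta})\in[1.9,2.2]$ on an arc of length at least $0.01$, which suffices.

Let $|z|>30$. The sequence $\operatorname{Re}(z\zeta^j)$ has steps of size at most $s=|z||\zeta-1|\le2.2$. Within half a period it passes from above $|z|/2$ to below $-|z|/2$. It therefore crosses at least $|z|/(2\pi)-2\ge|z|/12$ of the intervals $[1.9,2\pi-1.9]+2\pi l$, $l\in\mathbb Z$. Each contains at least $\lfloor2.4/s\rfloor\ge1/s$ terms. The total is at least $1/(12|\zeta-1|)\ge n/(24\pi)$. □

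To bring a very large amplitude into the range (10), we use short integer combinations of powers of $\zeta$ with prescribed size.

**Lemma 4.** *Let $k\ge16$ be an integer, $D=k^3$, and $m\ge100D^3$. For every $\delta\in[e^{-k},1]$ there is an integer polynomial $Q$, whose coefficients have absolute sum at most $D$, with $\delta\le|Q(\zeta)|\le2\delta$.*

*Proof.* Associate to each subset of $\{0,\dots,D-1\}$ its power sums of orders $0,\dots,k-1$. There are at most $D^{k(k+1)}<2^D$ possible vectors, so two subsets share one. Their difference gives a nonzero polynomial $F$ of degree less than $D$, with coefficients in $\{0,\pm1\}$, such that $F(e^{i\theta})$ vanishes to order at least $k$ at $\theta=0$. Taylor's theorem gives

$$|F(e^{i\theta})|\le D(D|\theta|)^k/k!\le(D|\theta|)^k.$$

Let $W(t)=\max_{0\le j\le t}|F(\zeta^j)|^2$ and $t_0=20D^2$. Since $Dt_0h<1/e$, we have $W(t_0)<\delta^2$. Discrete Parseval and conjugation symmetry give $W(2m)\ge1$.

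We claim that $W(t+1)\le2W(t)$ for $t_0\le t<2m$. Write $|F(e^{i\theta})|^2=V(1-\cos\theta)$ with $\deg V<D$. Put

$$Y=1-\cos\theta_{t+1}\ge2\theta_{t+1}^2/\pi^2.$$

Every point of $[0,Y]$ lies within $(t+1)h^2\le5Y/(t+1)$ of some $1-\cos\theta_j$ with $0\le j\le t$. If $V_*=\max_{[0,Y]}V$, Markov's inequality yields

$$V_*\le W(t)+\frac{10D^2}{t+1}V_*\le W(t)+\frac{V_*}2.$$

This proves the claim. Take the first $t$ with $W(t)\ge\delta^2$, and set $Q(y)=F(y^t)$. □

**Lemma 5.** *There are absolute $C_1,C_2$ such that, if $|\omega|\ge3m/2$ and $m\ge C_1(\log|\omega|)^9$, then $\rho_m(\omega)\ge(\log|\omega|)^{-C_2}$.*

*Proof.* Put $\ell=\log\omega$ and $K=\lceil30\log\ell\rceil$. By taking $C_1$ large, we may assume that $m$, $\ell$ and $K$ exceed any fixed constant. In particular $\Lambda_m\le\ell$. Suppose that $\rho<\ell^{-C_2}$.

*Step 1: most nodes have a zero-free neighborhood.* Let $p(z)=P(hz)$ and $g(z)=G(hz)$. Call $j$ *good* if $|g|\le1/2$ on the disc $|z-j|\le2K$.

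If $j$ is not good, the sub-mean-value inequality on a unit disc shows that the integral of $|g|^2$ over the square with center $j$ and half-side $2K+1$ is at least $\pi/4$. By (7), the mean of $|g(x+iy)|^2$ over a period in $x$ is at most $(2\ell\rho)^2e^{2\pi|y|}$. Summing over the squares, the fraction of residues that are not good is at most

$$CK^2e^{4\pi K}\ell^2\rho^2\le\ell^C\rho^2. \tag{11}$$

*Step 2: the phase is smooth near good nodes.* Bernstein's inequality gives $|p(z)|\le\ell e^{\pi|\operatorname{Im}z|/2}$. On a good disc we also have $|p(z)p(\bar z)|\ge1/2$. Thus $p$ has an analytic logarithm $\Phi$ there, and

$$|\operatorname{Re}\Phi(z)|\le\tfrac\pi2|\operatorname{Im}z|+\log(2\ell).$$

For real $t\in[j,j+K]$ and $r\ge1$,

$$\Phi^{(r)}(t)=\frac{r!}{\pi K^r}\int_0^{2\pi}\operatorname{Re}\Phi(t+Ke^{i\psi})\,e^{-ir\psi}\,d\psi.$$

Let $\phi=\operatorname{Im}\Phi$ on the real axis. Taking imaginary parts for $r=1$, and absolute values for $r\ge2$, gives

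$$|\phi'(t)|\le\frac\pi2+\frac{4\log(2\ell)}{\pi K}\le1.7=:b_1,\qquad|\phi^{(r)}(t)|\le\frac{3K\,r!}{K^r}=:b_r.$$

For large $K$, we have $b_r\le1.7$ for all $r\le K$, and $b_K\le2^{-K}$ by Stirling's formula.

*Step 3: finite differences.* The $r$-th forward difference of $\omega\cos\theta_j$ is $\operatorname{Re}(z_r\zeta^j)$, where $z_r=\omega(\zeta-1)^r$. For good $j$ and $j\le j'\le j+K$, we have $\omega\cos\theta_{j'}\equiv\phi(j')+\eta_{j'}\pmod{2\pi}$. By (8),

$$[\![\operatorname{Re}(z_r\zeta^j)]\!]\le b_r+\pi\sum_{l=0}^r\binom rl d_{j+l}\qquad(1\le r\le K).$$

For the other $j$, the left side is at most $\pi$. Averaging, using (11), and taking $C_2$ large, we get

$$\Big\langle\big([\![\operatorname{Re}(z_r\zeta^j)]\!]-b_r\big)_+\Big\rangle\le\pi2^K\rho+\pi\ell^C\rho^2\le2^{-K}. \tag{12}$$

*Step 4: contradiction.* Note that $|z_1|\ge3m\sin(\pi/4m)\ge2.2$. Suppose some $r\in\{1,\dots,K\}$ has $|z_r|\le2.2/|\zeta-1|$. Then the first such $z_r$ satisfies (10). By Lemma 3, the left side of (12) is at least $0.2c_0$, which is impossible for large $K$.

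Otherwise, $2.2/|\zeta-1|<|z_K|\le\omega$. Apply Lemma 4 with $k=\lceil\ell\rceil$ and $\delta=2.2/|z_K|$. Then $Q(\zeta)z_K$ satisfies (10). The function $[\![\cdot]\!]$ is even and subadditive, and $\langle\cdot\rangle$ is shift invariant. So Lemma 3 and (12) give

$$1.9c_0\le\big\langle[\![\operatorname{Re}(Q(\zeta)z_K\zeta^j)]\!]\big\rangle\le k^3(b_K+2^{-K})\le16\ell^{-17}.$$

This is impossible for large $\ell$. □

The two ranges combine into a bound that holds at every degree.

**Theorem 6.** *For every power of two $m\ge2$ and every real $\omega$ with $|\omega|\ge3m/2$,*

$$\rho_m(\omega)\ge c\,(\log|\omega|)^{-C}\,|\omega|^{-\beta_m}.$$

*Proof.* Use Lemma 5 if $m\ge C_1(\log|\omega|)^9$, and Lemma 2 otherwise. □

**Remark 1.** Since $\log\omega\le m\omega^{1/m}$, Theorem 6 implies that, for $H\ge m^C$, a frequency $\omega\ge3m/2$ with $\rho_m(\omega)\le1/H$ must satisfy $\omega\ge H^{cm}$. On *any* $2m+1$ nodes and for any integer $H\ge1$, Dirichlet's theorem gives a frequency in $[2\pi,2\pi H^{2m+1}]$ whose samples are all within $2\pi/H$ of $1$. In this sense, Chebyshev nodes postpone aliasing as long as any nodes can, up to the constant in the exponent.

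### D. Degree Two

For the published initial degree we need finer information. Let $\delta_q=\operatorname{dist}(q/\sqrt2,\mathbb Z)$. Since $|q^2-2p^2|\ge1$ for integers $q\ge1$ and $p$, we have

$$\delta_q\ge1/(4q). \tag{13}$$

**Lemma 7.** *Let $q\ge1$ be an integer.*

*(a) If $|t|\le\pi$, then $\rho_2(2\pi q+t)\ge c\,\delta_q^{4/3}$ and $\rho_2(t)\ge c|t|^3$.*

*(b) There is a $t$ with $|t|\le C\delta_q^{1/3}$ and $\max_{S_4}|R_2e_{2\pi q+t}|\le C\delta_q^{4/3}$.*

*Proof.* Allow also $q=0$, and let $\omega=2\pi q+t$. Choose $s\in[-\pi,\pi]$ congruent to $2\pi q/\sqrt2$ modulo $2\pi$, so that $|s|=2\pi\delta_q$. We have

$$I_2e_\omega(x)=1+ix\sin t+x^2(\cos t-1).$$

Its value $w$ at $1/\sqrt2$ satisfies

$$|w|^2=1-\sin^4(t/2),\qquad w=e^{i(t/\sqrt2-at^3)}+O(t^4),\qquad a=\frac1{12\sqrt2}.$$

The residuals at $\pm1/\sqrt2$ have the common modulus $d=\sqrt2\rho_2(\omega)\le2$. The first identity gives $d\ge1-|w|\ge ct^4$ for $|t|\le\pi$. The second gives

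$$d=|e^{is}-e^{-iat^3}|+O(t^4).$$

Hence $|s|\le C(d+|t|^3)\le Cd^{3/4}$. If $q=0$, then $s=0$ and we get $|t|^3\le Cd$. This proves (a). For (b), choose $t$ with $at^3=-s$. □

## V. Performance Analysis

### A. Accuracy

Fix $f\in\mathcal G(L)$, and let $M$ be its stopping degree. Define

$$s_m^2=\max_{x\in S_{2m}}\mathbb E(R_mf(x))^2.$$

Averaging (2) over the nodes gives

$$\int\rho_m(\omega)^2\,d\mu(\omega)\le s_m^2. \tag{14}$$

The next lemma bounds the contribution of one degree to the expected error.

**Lemma 8.** $\ \mathbb E\big[\|R_mf\|\mathbf 1_{M=m}\big]\le\dfrac{2\varepsilon}{s_m+\varepsilon}\,\mathbb E\|R_mf\|.$

*Proof.* We may assume $s_m>\varepsilon$. Let $Y$ be the residual at a node attaining $s_m$. Gaussian regression gives $R_mf=Yu+g$, where $u$ is deterministic and $g$ is a centered Gaussian process independent of $Y$.

The function $y\mapsto\mathbb E\|yu+g\|$ is even and convex, hence nondecreasing in $|y|$. Evaluated at $Y$, it is therefore nonpositively correlated with $\mathbf 1_{|Y|\le\varepsilon}$. Finally, $M=m$ implies $|Y|\le\varepsilon$, and $\mathbb P(|Y|\le\varepsilon)\le\varepsilon/s_m\le2\varepsilon/(s_m+\varepsilon)$. □

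For lower bounds, a single aliased frequency suffices.

**Lemma 9.** *Suppose that $\omega\ge\pi$, $0<A\le L/\omega$,*

$$\|I_{m_0}e_\omega-1\|\le\tfrac14,\qquad\max_{S_{2m_0}}|R_{m_0}e_\omega|\le\frac\varepsilon{2A}.$$

*Then $\mathrm{Err}(m_0)\ge cA-C\varepsilon$.*

*Proof.* Give every agent the objective $A\operatorname{Re}(Ze_\omega)$, where $Z$ has independent standard normal real and imaginary parts. This process belongs to $\mathcal G(L)$.

With a fixed positive probability, $1\le|Z|\le2$ and $\operatorname{Re}Z\ge0$. On this event, (4) holds at degree $m_0$, the proxy is everywhere at least $-A|Z|/4$, and $f^*=-A|Z|$. By (5), the error is at least $3A/4-2\varepsilon$. □

**Theorem 10.** *Suppose that Assumption 1 holds and $\kappa=L/\varepsilon\ge3$. Put $\gamma_m=2m/(m^2+2m-1)<2/m$. For every power of two $m_0\ge2$, the first stage terminates almost surely, and*

$$\frac{c\,\kappa^{1/m_0}}{\log m_0}-C\ \le\ \frac{\mathrm{Err}(m_0)}\varepsilon\ \le\ C\kappa^{\gamma_{m_0}}(\log\kappa)^C.$$

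*The upper bound also holds for each $\mathbb E\|R_{M_i}f_i\|/\varepsilon$.*

*Proof. Upper bound.* By (1)–(3),

$$\mathbb E\|R_mf\|\le CL(\log m)^{3/2}/m.$$

Thus $M<\infty$ almost surely, and the degrees $m>\kappa$ contribute at most $C\varepsilon(\log\kappa)^{3/2}$ to $\mathbb E\|R_Mf\|$.

Let $m\le\kappa$, and put $\Omega=\kappa^{1/(1+\beta_m)}$. Then $\Omega^{\beta_m}=\kappa/\Omega=\kappa^{\gamma_m}$. For every $\omega$ we have $\|R_{2m}e_\omega\|\le1+\Lambda_{2m}\le C\log\kappa$. Together with Lemma 1 and Theorem 6, this gives

$$\|R_{2m}e_\omega\|\le C(\log\kappa)^C\kappa^{\gamma_m}\rho_m(\omega)\qquad(|\omega|\le\Omega).$$

The remaining frequencies have $\mu$-measure at most $L^2/\Omega^2=\varepsilon^2\kappa^{2\gamma_m}$.

Now write $R_m=I_{2m}R_m+R_{2m}$. At each point of $X$, the standard deviation of $I_{2m}R_mf$ is at most $\Lambda_{2m}s_m$. Applying (2) and (14) to $R_{2m}f$, we find that the standard deviation of $R_mf$ is everywhere at most

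$$v=C(\log\kappa)^C\kappa^{\gamma_m}(s_m+\varepsilon).$$

Since $v\ge\varepsilon$ and $m\le\kappa$, the logarithm in (3) is at most $C\log\kappa$. Lemma 8 now gives

$$\mathbb E\big[\|R_mf\|\mathbf 1_{M=m}\big]\le C\varepsilon\kappa^{\gamma_m}(\log\kappa)^C. \tag{15}$$

There are at most $\log_2\kappa$ such degrees, and $\gamma_m$ decreases with $m$. Summing and using (6) proves the upper bound.

*Lower bound.* Write $m=m_0$ and $H=\lfloor\kappa^{1/m}\rfloor$. If $H<8\pi\Lambda_m$, the claimed bound is nonpositive for suitable constants.

Otherwise, Dirichlet's theorem gives an integer $1\le q\le H^{m-1}$ with

$$\operatorname{dist}(q\cos\theta_j,\mathbb Z)\le1/H\qquad(1\le j<m).$$

For $\omega=2\pi q$, we then have $|e_\omega-1|\le2\pi/H$ on all of $S_{2m}$. Hence

$$\|I_me_\omega-1\|\le\frac{2\pi\Lambda_m}H\le\frac14,\qquad\max_{S_{2m}}|R_me_\omega|\le\frac{4\pi\Lambda_m}H.$$

Apply Lemma 9 with $A=\varepsilon H/(8\pi\Lambda_m)$, noting that $A\omega\le\varepsilon H^m\le L$. □

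For the algorithm as published, the exponent $\gamma_2=4/7$ is exact and no logarithms occur.

**Theorem 11.** *Suppose that Assumption 1 holds and $\kappa\ge3$. Then*

$$c\,\kappa^{4/7}-C\le\mathrm{Err}(2)/\varepsilon\le C\kappa^{4/7}.$$

*In particular, $\mathrm{Err}(2)=\Theta(L^{4/7}\varepsilon^{3/7})$ as $\kappa\to\infty$.*

*Proof. Lower bound.* We may assume that $\kappa$ is large. Dirichlet's theorem gives $1\le q\le\kappa^{3/7}$ with $\delta_q\le\kappa^{-3/7}$. Take $t$ from Lemma 7(b), and put $\omega=2\pi q+t$. Then

$$\pi\le\omega\le3\pi\kappa^{3/7},\qquad\|I_2e_\omega-1\|\le C|t|\le\tfrac14,\qquad\max_{S_4}|R_2e_\omega|\le C\kappa^{-4/7}.$$

Lemma 9 applies with $A=c\,\varepsilon\kappa^{4/7}$.

*Upper bound.* Since $\gamma_4=8/23<4/7$, the preceding proof shows that the degrees $m\ge4$ contribute $O(\varepsilon\kappa^{4/7})$. By Lemma 8, it remains to prove

$$\mathbb E\|R_2f\|\le C\kappa^{4/7}(s_2+\varepsilon). \tag{16}$$

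Split the spectrum into the bands $2\pi q-\pi\le|\omega|<2\pi q+\pi$, $q\ge0$, with masses $\mu_q$. In law, $f$ is the sum of the corresponding independent stationary processes $g_q$.

For $|\omega|\le\pi$, Taylor's theorem and Lemma 7(a) give $\|(R_2e_\omega)'\|\le C|\omega|^3\le C\rho_2(\omega)$. Since $R_2g_0(0)=0$, integrating the derivative and using (14) yields $\mathbb E\|R_2g_0\|\le Cs_2$.

For $q\ge1$, write $g_q(x)=\operatorname{Re}(e^{2\pi iqx}U_q(x))$. Here $U_q$ is a complex stationary Gaussian process with spectrum in $[-\pi,\pi]$ and $\mathbb E|U_q|^2=2\mu_q$. Thus

$$\mathbb E\|g_q\|\le\mathbb E|U_q(0)|+\int_{-1}^1\mathbb E|U_q'(x)|\,dx\le C\sqrt{\mu_q}.$$

Set $w_q=q^2/\kappa^2+\delta_q^{8/3}$. The bound $\int\omega^2d\mu\le L^2$, Lemma 7(a) and (14) give $\sum_{q\ge1}\mu_qw_q\le C(\varepsilon^2+s_2^2)$. By Cauchy–Schwarz,

$$\sum_{q\ge1}\mathbb E\|g_q\|\le C(s_2+\varepsilon)\Big(\sum_{q\ge1}w_q^{-1}\Big)^{1/2}. \tag{17}$$

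Consider a block $H\le q<2H$, where $H=1,2,4,\dots$. By (13), the points $q/\sqrt2$ of this block, together with $0$, are $1/(8H)$-separated modulo $1$. The $l$-th smallest $\delta_q$ in the block is therefore at least $l/(16H)$. Consequently,

$$\sum_{H\le q<2H}w_q^{-1}\le C\sum_{l\ge1}\min\Big\{\frac{\kappa^2}{H^2},\Big(\frac Hl\Big)^{8/3}\Big\}\le C\min\big\{H^{8/3},\,\kappa^{5/4}H^{-1/4}\big\}.$$

The second bound in the last minimum comes from comparison with the integral over $l>0$. The two bounds meet at $H=\kappa^{3/7}$, so the sum over all blocks is $O(\kappa^{8/7})$. Since $\|R_2g_q\|\le C\|g_q\|$, (17) proves (16). □

### B. Complexity

Theorem 10 determines how large the first grid must be.

**Corollary 12.** *Suppose that Assumption 1 holds.*

*(a) Let $\kappa\to\infty$, with $m_0=m_0(\kappa)$ a power of two. Then $\mathrm{Err}(m_0)\le\varepsilon(\log\kappa)^{O(1)}$ if and only if $m_0=\Omega(\log\kappa/\log\log\kappa)$.*

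*(b) For a target accuracy $\epsilon\le L/3$, there are choices*

$$\varepsilon=\frac{c\,\epsilon}{(\log(L/\epsilon))^C},\qquad m_0=O(\log(L/\epsilon))$$

*for which $\mathbb E|f_e^*-f^*|\le\epsilon$. Agent $i$ makes at most $2m_i^*+1$ oracle queries, where $m_i^*$ is the least power of two $m\ge m_0$ with $\|R_mf_i\|\le\varepsilon$.*

*Proof.* (a) Sufficiency follows from the upper bound in Theorem 10. For necessity, we need only consider $m_0\le\log\kappa$. There the lower bound forces $\kappa^{1/m_0}\le(\log\kappa)^{O(1)}$.

(b) Take the least admissible $m_0\ge\log(L/\varepsilon)$. The expected error is then at most $C\varepsilon(\log(L/\varepsilon))^C$, which is at most $\epsilon$ for suitable constants. The test passes no later than degree $m_i^*$, and the grids are nested. □

**Remark 2.** Neither Gaussianity nor stationarity can simply be dropped.

- Take a $2$-periodic train of downward triangular spikes with slope $L$ and half-width $1/(8m_0)$, shifted uniformly at random. It is stationary and $L$-Lipschitz. It vanishes on $S_{2m_0}$ with probability at least $1/2$, and the error is then at least $L/(8m_0)-2\varepsilon$. This also proves the claim about arbitrary Lipschitz objectives in Section I.
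- For a standard normal $\xi$, the Gaussian objective $\xi LT_{4m_0}/(16m_0^2)$ satisfies the slope bound on $X$ and is constant on $S_{2m_0}$. Its expected error is at least $cL/m_0^2-2\varepsilon$.

## VI. An Illustrative Example

The mechanism behind the lower bounds can be checked by hand. The Pell identity $99^2-2\cdot70^2=1$ gives $|99/\sqrt2-70|<1/280$. Consider

$$f(x)=\cos(198\pi x+\psi).$$

For every phase $\psi$, its degree-$2$ interpolant is the constant $\cos\psi$, and its residual at $\pm1/\sqrt2$ is below $2\pi/280<0.0225$. With $\varepsilon=0.0225$, every translate of $f$ is therefore accepted as a constant, although its range is $[-1,1]$. So stationarity does not prevent aliasing at a fixed degree. The protection in Corollary 12 comes from the growth of the aliased frequencies with the degree, since the slope bound limits their amplitudes.

## VII. Conclusion

For stationary Gaussian objectives with root-mean-square slope at most $L$, E-CPCA as published has worst expected error of order $L^{4/7}\varepsilon^{3/7}$ when $L/\varepsilon$ is large. A logarithmic initial degree and a polylogarithmically smaller tolerance restore the intended accuracy in expectation. This requires no randomization and no knowledge of the spectra beyond $L$. We have not optimized the logarithmic powers, and the exact exponent for each fixed $m_0\ge4$ remains open between $1/m_0$ and $\gamma_{m_0}$.

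## References

[1] Z. He, J. He, C. Chen, and X. Guan, "Constrained distributed nonconvex optimization over time-varying directed graphs," in *Proc. 59th IEEE CDC*, 2020.

[2] Z. He, J. He, C. Chen, and X. Guan, "CPCA: A Chebyshev proxy and consensus based algorithm for general distributed optimization," in *Proc. ACC*, 2020.

[3] J. P. Boyd, *Solving Transcendental Equations*. SIAM, 2014.

[4] J. L. Aurentz and L. N. Trefethen, "Chopping a Chebyshev series," arXiv:1512.01803, 2015.

[5] N. Clancy, Y. Ding, C. Hamilton, F. J. Hickernell, and Y. Zhang, "The cost of deterministic, adaptive, automatic algorithms: Cones, not balls," arXiv:1303.2412, 2013.

[6] K. Ritter, *Average-Case Analysis of Numerical Problems*. Springer, 2000.

[7] F. Gao, "Probabilistic analysis of numerical integration algorithms," *J. Complexity*, vol. 7, 1991.

[8] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

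[9] J. M. Zhang and Y. Liu, "Witnessing a Poincaré recurrence with Mathematica," arXiv:1705.01444, 2017.

[10] A. Chan, W. Drazen, O. Eisenberg, M. Kempton, and G. Lippner, "Pretty good quantum fractional revival in paths and cycles," *Algebraic Combinatorics*, vol. 4, no. 6, pp. 989–1004, 2021.

[11] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

[12] A. Bloch and G. Pólya, "On the roots of certain algebraic equations," *Proc. London Math. Soc.*, vol. 33, 1932.

[13] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[14] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[15] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *J. Funct. Anal.*, vol. 1, 1967.
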